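# Feistel permutations of n points become pointwise t-wise independent in Θ(√t) rounds, for t ≤ c√n

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random permutation is pointwise $t$-wise independent with error $\epsilon$ if it sends any $t$ distinct items to any $t$ distinct positions with probability within a factor $1\pm\epsilon$ of uniform. We consider the balanced Feistel permutation of $n=N^2$ points with independent random, or $t$-wise independent, round functions. For constant error and all $2\le t\le cN$, where $c$ is an absolute constant, we show that $O(\sqrt t)$ rounds suffice. This matches an obstruction due to Patarin. For $t=N^{o(1)}$, the number of rounds needed is $(2+o(1))\max(\sqrt t,\log_N(1/\epsilon))$ as this maximum grows. For fixed $t$ and a fixed even number of rounds, we find the exact power of $N$ in the largest probability.

## 1 Introduction

Many algorithms for large data sets begin by rearranging their items at random. If the items must later be recovered from their new positions, the rearrangement should be a permutation that is easy to store, evaluate and invert. For example, Ganguly, Singh and Shankar [1] find frequent items in streams with arbitrary updates by permuting the domain, searching its dyadic intervals, and inverting the permutation on the survivors. They use the standard choice, a four-round Feistel permutation with $t$-wise independent round functions.

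The usual guarantee for this construction is additive: the images of $t$ items are within statistical distance $O(t^2/\sqrt n)$ of uniform [5]. Analyses of hashing often need more. The analysis in [1] uses the probability, about $2^l/n$, that two items share an interval of length $2^l$. At half of the levels this is smaller than the additive error. Higher moments and tail bounds involve probabilities as small as $n^{-t}$. Such arguments require each probability to be correct up to a *factor*. In this paper, we ask how many rounds this takes.

**Feistel permutations.** Let $G$ be an abelian group of order $N$, such as the bit strings of a given length under exclusive or. The $n=N^2$ elements of $G^2$ are called *positions*. Round $i$ applies the map
$$(L,R)\mapsto (R,\;L+f_i(R)),$$
where $f_1,f_2,\ldots:G\to G$ are independent uniformly random functions. We write $\pi$ for the composition of $r$ rounds. A position $w=(X_0,X_1)$ has a *trajectory* $X_0(w),\ldots,X_{r+1}(w)$ given by
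$$X_{i+1}=X_{i-1}+f_i(X_i),\qquad 1\le i\le r, \tag{1}$$
and $\pi(w)=(X_r,X_{r+1})$. We call $X_i(w)$ the *control* of $w$ in round $i$. Distinct positions have distinct pairs $(X_i,X_{i+1})$, for every $i$.

**Conventions.** (a) The $t$ positions whose images we follow are called *items*. (b) A round evaluates its function at no more than $t$ points on behalf of the items. All our theorems therefore hold unchanged if the $f_i$ are drawn independently from a $t$-wise independent family. (c) Implied constants are absolute unless stated otherwise, and we do not optimize them.

**Problem definitions.** Let $\Omega$ be the set of $t$-tuples of distinct positions, and let $u=1/|\Omega|$. For $x,y\in\Omega$, let $P_r(x,y)$ be the probability that $r$ rounds send $x$ to $y$. Define
$$\epsilon_r=\max_{x,y}\Big|\frac{P_r(x,y)}u-1\Big|,\qquad \Lambda_r=\max_{x,y}\frac{P_r(x,y)}u,\qquad \delta_r=\max_x\frac12\sum_y|P_r(x,y)-u| .$$
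These are the pointwise error, the largest ratio and the statistical error. We consider two problems.

1. Find the least $r$ with $\epsilon_r\le\epsilon$, for $0<\epsilon\le1$. We denote it by $r^*(t,\epsilon)$.
2. Find the order of $\Lambda_r$ for a given number of rounds.

**Contributions.** Put $M=\max(\sqrt t,\log_N(1/\epsilon))$. Our main result, Theorem 1, is that for $2\le t\le cN$,
$$2M\le r^*(t,\epsilon)\le O\Big(\sqrt t+\frac{\log(1/\epsilon)}{\log(N/t)}\Big).$$
For constant $\epsilon$, this is tight up to a constant factor throughout the range. For $t\le N^{1-\Omega(1)}$, it is tight for every $\epsilon$. The range extends well past the birthday bound $t\approx\sqrt N$, into the regime where a typical round has many collisions. The new part is the upper bound. The best earlier upper bound that we know of is at least linear in $t$.

Theorem 2 shows that $r^*=(2+o(1))M$ when $t=N^{o(1)}$ and $M\to\infty$. Theorem 3 determines $\Lambda_r$ up to a constant factor for fixed $t$ and fixed even $r$. For instance, with four rounds, $\Lambda_4$ is bounded for $t\le3$ and is of order $n$ for $t=4$.

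## 2 Review

We first recall what is known about statistical error, and then the obstructions to small pointwise error.

### 2.1 Review: additive guarantees

The analysis of Luby and Rackoff [5] was simplified by Naor and Reingold [9]. It was carried past the birthday bound by Maurer and Pietrzak [6], Patarin [11], and Hoang and Rogaway [3]. In particular, [3] gives $\delta_r\le t\,(O(t/N))^{\Omega(r)}$. Thus a constant number of rounds gives small statistical error when $t\le N^{1-\Omega(1)}$.

One obtains pointwise error $\epsilon$ from this by requiring $\delta_r\le\epsilon n^{-t}$. That takes
$$O\Big(\frac{t\log N+\log(1/\epsilon)}{\log(N/t)}\Big)$$
rounds. Kaplan, Naor and Reingold [4] reach such small errors with a short seed, by derandomizing a long composition. Their concern is the seed length rather than the number of rounds.

We use the following elementary facts. The matrix $P_1$ is doubly stochastic, and $P_r=P_1^r$. Hence $\epsilon_r$ and $\Lambda_r$ do not increase with $r$. By taking marginals, they do not decrease with $t$. Since $P_r(x,\cdot)-u$ has sum zero and $0\le P_{r'}\le\Lambda_{r'}u$,
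$$\epsilon_{r+r'}\le\delta_r\Lambda_{r'} . \tag{2}$$
Finally, a reversed trajectory satisfies (1) with the functions $-f_r,\ldots,-f_1$. So the columns of $P_r$ are rearrangements of its rows, and
$$\sum_x|P_r(x,y)-u|\le2\delta_r . \tag{3}$$

### 2.2 Review: grids and pairs

Patarin [10] studied the pointwise requirement under the name *homogeneity*. He showed that no fixed number of rounds meets it for all $t$. The obstruction is a grid of items, which has few distinct controls and can move rigidly. The next lemma is a quantitative form of this idea, and we do not claim it as new.

**Lemma 1.** *Let $r\ge2$ and $1\le m\le t\le N$. Let $a,a'\le N$ be positive integers with $aa'\ge m$. Then*
$$\Lambda_r\ge\tfrac12N^{\,2(m-1)-\lceil r/2\rceil(a-1)-\lfloor r/2\rfloor(a'-1)} .$$

*Proof.* Take $m$ items with at most $a$ distinct right halves and at most $a'$ distinct left halves. Let $g_0=g_1=g_r=g_{r+1}=0$, and let $g_2,\ldots,g_{r-1}\in G$ be arbitrary. Consider the trajectories $X_i=X_{i\bmod2}+g_i$, for all the items together. They occur when each $f_i$ takes the value $g_{i+1}-g_{i-1}$ on the controls in use. This has probability at least $N^{-\lceil r/2\rceil a-\lfloor r/2\rfloor a'}$.

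The $N^{r-2}$ choices of the $g_i$ give disjoint events with the same output. The number of $m$-tuples of distinct positions is at least $N^{2m}/2$. Multiplying these three quantities gives the bound. □

The second obstruction is a standard calculation with two items.

**Lemma 2.** *If $N\ge5$ and $2\le t\le N$, then $r^*(t,\epsilon)\ge2M$.*

*Proof.* For $t\ge4$, apply Lemma 1 with $a=a'=\lfloor\sqrt t\rfloor$, $m=a^2$ and $r=2a+1$. For $t=2,3$, apply it with $m=2$, $a=1$, $a'=2$ and $r=3$. In both cases $\Lambda_r\ge N/2>2$, so $r^*\ge r+1>2\sqrt t$.

Next, let $\varphi:G\to\{-1,0,1\}$ be $1$ at one nonzero element, $-1$ at another, and $0$ elsewhere. Put $D_i=X_i(x_1)-X_i(x_2)$, and choose the two items so that $\varphi(D_1)=1$. If $D_i\ne0$, then $D_{i+1}$ is uniform given the past. If $D_i=0$, then $D_{i+1}=D_{i-1}$. Therefore, for $i\ge1$,
$$\mathsf E[\varphi(D_{i+2})]=\mathsf E[\varphi(D_i)\mathbf 1(D_{i+1}=0)]=\mathsf E[\varphi(D_i)]/N .$$
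So $\varphi$ of one of the two output differences has mean $N^{-\lfloor r/2\rfloor}$. Under a uniform permutation its mean is zero. Hence $\epsilon_r\ge N^{-\lfloor r/2\rfloor}$. □

## 3 The general upper bound

Throughout this section, $2\le t\le cN$ for a sufficiently small absolute constant $c$. In particular, $N$ is large. Put
$$\eta=t/N,\qquad\lambda=\frac{\log N}{\log(N/t)},$$
so that $\eta^\lambda=1/N$ and $1\le\lambda\le\log_2N$.

Fix the items $x_1,\ldots,x_t$. A position $w$, which need not be an item, *collides* in round $i$ if $X_i(w)=X_i(x_z)$ for some item $x_z\ne w$. It is *crowded* if it collides in at least $r/5$ of the $r$ rounds. Let $Y$ be the number of crowded positions, and define
$$p_r(b)=\max_{x\in\Omega}\ \Pr\{Y\ge b\}.$$

The argument has three parts. First, keeping $b$ positions crowded costs a factor $N^{-\Omega(\sqrt b)}$ per round when $b\ge\lambda^2$, as it does for a grid. Second, an uncrowded item can exchange its destination with almost any other position, so only crowded items can make an output too likely. Third, these two facts let us halve $\log\Lambda_r$ repeatedly.

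Exposing the items one at a time is familiar from [3, 8]. The exchange is a switching argument, in the sense used for random graphs [7]. The halving is in the spirit of spectral profile bounds [2].

### 3.1 Analysis

**Lemma 3.** *There are absolute constants $\gamma,C_0>0$ such that, for $r\ge C_0\lambda$ and integers $1\le b\le t$,*
$$p_r(b)\le N^{-\gamma r\min(\sqrt b,\;b/\lambda)} .$$

*Proof.* Let $\kappa=\min(\lambda,\sqrt b)$ and $k=\lceil\kappa\sqrt b\rceil$. Then $k\le b$ and $k\le2\kappa\sqrt b\le N^{2/3}$. We assign a score to each set of at most $k$ positions. We show that a high score is unlikely, and that $Y\ge b$ forces some set to have one.

*The score.* Let $S,W$ be sets of positions and let $1\le j<r$. Say that $w\in S$ *qualifies* if $X_{j+1}(w)=X_{j+1}(w')$ for some $w'\in W\setminus\{w\}$. Let $h_j(S,W)$ be the number of distinct values of $X_j(w)$ among the qualifying $w$. With $I$ the set of items, put
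$$\mathrm{score}(S)=\sum_{j=1}^{r-1}\big(h_j(S,I)+\kappa\,h_j(S,S)\big).$$

*A high score is unlikely.* Fix $S$ and $W$ with $|S|\le k$ and $|W|\le N$. Condition on $f_1,\ldots,f_{j-1}$, which determine $X_{j-1}$ and $X_j$ for every position.

Suppose that $h_j(S,W)=a$. For each of the $a$ values, choose one pair $(w,w')$ witnessing it, and draw an arc from $X_j(w)$ to $X_j(w')$. There are no loops, because distinct positions cannot agree in both $X_j$ and $X_{j+1}$. All out-degrees are at most one. Deleting one arc from each cycle therefore leaves a forest with at least $e=\lceil a/2\rceil$ arcs.

Each arc imposes the equation
$$f_j(X_j(w))-f_j(X_j(w'))=X_{j-1}(w')-X_{j-1}(w).$$
The equations of a fixed forest with $e$ arcs hold with probability $N^{-e}$. Its pairs $(w,w')$ can be chosen in at most $2^k|W|^e$ ways. Hence $h_j(S,W)=a$ has conditional probability at most $2^k(|W|/N)^{a/2}$.

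Multiply over $j$, and sum over the at most $(k+1)^r$ sequences of values. This gives
$$\Pr\Big\{\sum_jh_j(S,W)\ge A\Big\}\le4^{kr}(|W|/N)^{A/2}.$$
We have $|I|/N=\eta$ and $|S|/N\le N^{-1/3}\le\eta^{\kappa/3}$. If the score is at least $A$, then one of its two parts is at least $A/2$. Thus
$$\Pr\{\mathrm{score}(S)\ge A\}\le2\cdot4^{kr}\eta^{A/12}. \tag{4}$$

*Crowding forces a high score.* Now fix the round functions, and suppose that $B$ is a set of $b$ crowded positions. For $w\in B$, let $n_j(w)$ be the number of members of $B$ with the same value of $X_j$ as $w$. Call $w$ *heavy* at $j$ if $n_j(w)>4\sqrt b$.

The heavy positions at $j$ take at most $\sqrt b/4$ values of $X_j$. Two consecutive values determine a position. So at most $b/16$ members of $B$ are heavy at both $j$ and $j+1$.

We say that a pair $(w,j)$, with $w\in B$, has

- *type I* if $w$ collides in round $j+1$ and $n_j(w)\le2b/k$;
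- *type II* if $n_{j+1}(w)>2b/k$ and $w$ is not heavy at $j$.

Suppose that $w$ collides in round $i\ge4$. If $(w,i-1)$ does not have type I, then $n_{i-1}(w)>2b/k$. If also $(w,i-2)$ does not have type II, then $w$ is heavy at $i-2$, and in particular $n_{i-2}(w)>2b/k$. If also $(w,i-3)$ does not have type II, then $w$ is heavy at $i-3$ as well. Each pair arises from at most three values of $i$. For $r\ge80$, the number of pairs that have a type is therefore at least
$$\frac13\Big(b\Big(\frac r5-3\Big)-\frac{rb}{16}\Big)\ge\frac{rb}{30}.$$

Draw $w_1,\ldots,w_k$ independently and uniformly from $B$, and let $S$ be the set drawn. Let $d_j(l)$ be the number of indices $l'$, including $l$, with $X_j(w_{l'})=X_j(w_l)$. Then $h_j(S,W)$ is at least the sum of $1/d_j(l)$ over the qualifying draws $w_l$. Condition on $w_l=w$.

If $(w,j)$ has type I, then $w$ qualifies for $W=I$, and $\mathsf E[d_j(l)]\le3$. By convexity, its expected contribution to the score is at least $1/3$.

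If $(w,j)$ has type II, then $k\ge3$, and more than $b/k$ other members of $B$ share the value $X_{j+1}(w)$. So $w$ qualifies for $W=S$ with probability at least $1-(1-1/k)^{k-1}\ge1/2$. Also $\mathsf E[d_j(l)]\le1+4k/\sqrt b\le9\kappa$, so $d_j(l)\le36\kappa$ with probability at least $3/4$. Both events hold with probability at least $1/4$. The expected contribution is therefore at least $1/144$.

Summing over $l$ and $j$, the expected score is at least $\gamma_1kr$, where $\gamma_1=1/4320$. Some sequence of draws attains this value.

*The union bound.* There are $n^k$ sequences of $k$ positions. By (4),
$$p_r(b)\le n^k\,8^{kr}\,\eta^{\gamma_1kr/12}.$$
If $c$ is small enough, then $8\le\eta^{-\gamma_1/48}$. If $r\ge96\lambda/\gamma_1$, then $n=\eta^{-2\lambda}\le\eta^{-\gamma_1r/48}$. Hence
$$p_r(b)\le\eta^{\gamma_1kr/24}=N^{-\gamma_1kr/(24\lambda)}.$$
Since $k/\lambda\ge\min(\sqrt b,b/\lambda)$, the lemma follows. □

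The next lemma shows that the output distribution is flat when few positions are crowded.

**Lemma 4.** *Let $r\ge5$, let $1\le b\le t$ be an integer, and let $0<\theta\le1$. For every $x\in\Omega$ we can write $P_r(x,\cdot)=\mu+\nu$, where $\mu,\nu\ge0$ and*
$$\max_y\mu(y)\le N^{3(b-1)}e^{2t(b-1+\theta)/n}\,u,\qquad\sum_y\nu(y)\le\frac{N^3p_r(b)}\theta .$$

*Proof.* Let $\mathcal F_z$ denote the information in the trajectories of $x_1,\ldots,x_z$. A position $w\notin\{x_1,\ldots,x_z\}$ is a *partner* of $x_z$ if there is an $i\in[1,r-1]$ with the following property: in each of the rounds $i$ and $i+1$, the controls of $x_z$ and $w$ differ from each other and from those of $x_1,\ldots,x_{z-1}$. We also count $x_z$ as its own partner. Let $Z_z$ be the number of partners of $x_z$.

*Switching.* Fix $w\ne x_z$. Suppose that $w$ is a partner, and take the least $i$ that witnesses this. Let $(A_j)$ and $(B_j)$ be the trajectories of $x_z$ and $w$. Change four values of the round functions by setting
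$$\begin{aligned}f_i(A_i)&=B_{i+1}-A_{i-1},& f_{i+1}(B_{i+1})&=B_{i+2}-A_i,\\ f_i(B_i)&=A_{i+1}-B_{i-1},& f_{i+1}(A_{i+1})&=A_{i+2}-B_i .\end{aligned}$$
By (1), the two trajectories become
$$(A_0,\ldots,A_i,B_{i+1},\ldots,B_{r+1})\quad\text{and}\quad(B_0,\ldots,B_i,A_{i+1},\ldots,A_{r+1}).$$
The earlier items are unaffected. In every round, the unordered pair of controls of $x_z$ and $w$ is unchanged. So $w$ remains a partner with the same least $i$, and repeating the operation undoes it.

The operation is thus a measure-preserving involution on the event that $w$ is a partner. It preserves $\mathcal F_{z-1}$ and exchanges $\pi(x_z)$ with $\pi(w)$. For every position $y_z$, it follows that
$$\mathsf E\big[\mathbf 1(\pi(x_z)=y_z)\,Z_z\mid\mathcal F_{z-1}\big]=\sum_w\Pr\{\pi(w)=y_z,\ w\text{ is a partner}\mid\mathcal F_{z-1}\}\le1 .$$

Put $\Delta=b-1+\theta$. Call $x_z$ *mobile* if $\mathsf E[Z_z\mid\mathcal F_z]\ge n-z+1-\Delta$. Both mobility and $\pi(x_z)$ are determined by $\mathcal F_z$. The last display therefore gives
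$$\Pr\{\pi(x_z)=y_z,\ x_z\text{ is mobile}\mid\mathcal F_{z-1}\}\le\frac1{n-z+1-\Delta}. \tag{5}$$

*Most items are mobile.* Let GOOD be the event that $Y<b$ and that $\Pr\{Y\ge b\mid\mathcal F_z\}\le\theta/n$ for all $z\in[1,t]$. By Markov's inequality, GOOD fails with probability at most
$$(1+tn/\theta)\,p_r(b)\le N^3p_r(b)/\theta .$$
On GOOD we have $\mathsf E[Y\mid\mathcal F_z]\le\Delta$ for every $z$.

Let $R_z$ be the event that $x_z$ shares its control with an earlier item in fewer than $r/5$ rounds. It is determined by $\mathcal F_z$, and it holds whenever $x_z$ is uncrowded.

Assume $R_z$, and let $w\notin\{x_1,\ldots,x_z\}$ be uncrowded. Fewer than $2r/5\le\lfloor r/2\rfloor$ rounds violate the condition in the definition of a partner. One of the pairs of rounds $(1,2),(3,4),\ldots$ avoids them all, so $w$ is a partner. Thus $Z_z\ge n-z+1-Y$ on $R_z$. Taking expectations given $\mathcal F_z$, we find that on GOOD every uncrowded item is mobile. In particular, on GOOD at most $b-1$ items are not mobile.

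Let $\mu(y)=\Pr\{\pi(x)=y,\ \text{GOOD}\}$, and let $\nu$ be the remainder. Take a union bound over the set $J$ of items that are not mobile, and apply (5) in order to the others. Since $\Delta\le t\le n/4$,
$$\mu(y)\le\sum_{|J|<b}\ \prod_{z\notin J}\frac1{n-z+1-\Delta}\le u\Big(1+\frac{2\Delta}n\Big)^t\sum_{|J|<b}n^{|J|}.$$
The last sum is at most $(1+tn)^{b-1}\le N^{3(b-1)}$. □

For $\theta=1$, Lemma 4 gives
$$\max_y\mu(y)\le N^{3b}u,\qquad\sum_y\nu(y)\le N^3p_r(b). \tag{6}$$

**Lemma 5.** *Suppose that $\Lambda_{r_0}\le N^s$, where $2\le s\le2t$. Then*
$$r^*(t,\epsilon)\le r_0+O\big(\sqrt s+\lambda\log s+\lambda\log_N(1/\epsilon)\big).$$

*Proof.* Write $P_{r+r'}(x,\cdot)=\mu P_{r'}+\nu P_{r'}$. The columns of $P_{r'}$ sum to one, so (6) gives
$$\Lambda_{r+r'}\le N^{3b}+N^3p_r(b)\Lambda_{r'} .$$
By Lemma 3, some $r=O(\sqrt b+\lambda)$ has $p_r(b)\le N^{-8b}$. For this $r$,
$$\Lambda_{r'}\le N^{8b}\quad\text{implies}\quad\Lambda_{r+r'}\le2N^{3b}\le N^{4b}.$$

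Start with the least $b\in\{1,2,4,\ldots\}$ for which $8b\ge s$; this $b$ is at most $t$. Apply the implication for $b,b/2,\ldots,1$. After $O(\sqrt s+\lambda\log s)$ additional rounds, the largest ratio is at most $N^4$.

Next, apply Lemma 4 with $b=1$ and $\theta=\epsilon N^{-4}/2$. Summing the positive part of $P_r(x,\cdot)-u$ gives
$$\delta_r\le e^{2t\theta/n}-1+N^3p_r(1)/\theta\le\theta+N^3p_r(1)/\theta .$$
By Lemma 3, some $r=O(\lambda+\lambda\log_N(1/\epsilon))$ has $p_r(1)\le\theta^2N^{-3}$. Then $\delta_r\le\epsilon N^{-4}$, and (2) completes the proof. □

We can now state the main result.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every abelian group $G$ of order $N$, every $2\le t\le cN$ and every $0<\epsilon\le1$,*
$$2\max\big(\sqrt t,\ \log_N(1/\epsilon)\big)\ \le\ r^*(t,\epsilon)\ \le\ C\Big(\sqrt t+\frac{\log(1/\epsilon)}{\log(N/t)}\Big).$$

*Proof.* The lower bound is Lemma 2. For the upper bound, apply Lemma 5 with $r_0=0$ and $s=2t$. If $t\le\sqrt N$, then $\lambda\le2$. Otherwise $\lambda\le2\log_2t$. In both cases $\lambda\log(2t)=O(\sqrt t)$. □

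## 4 The leading constant

We now show that the factor 2 in the lower bound is correct when $t=N^{o(1)}$. The idea is to discard items that cannot increase a probability by much, and to count the trajectories of the rest. This gives a rough bound after about $2\sqrt t$ rounds, which Lemma 5 then improves cheaply.

An item is *isolated* within a set of items if, in some two consecutive rounds, it shares its control with no other item of the set. A set is *entangled* if none of its items is isolated within it. Let $Q_r(m)$ be the maximum, over $m$ items and $m$ destinations, of the probability that the items reach those destinations and are entangled. Thus $Q_r(0)=1$, and $Q_r(1)=0$ for $r\ge2$.

For a set of $m$ items, let $v_i$ be the number of its distinct controls in round $i$. Form a bipartite graph whose two sides are the controls in rounds $i$ and $i+1$, with one edge for each item. This graph is simple. Let $\omega_i$ be its number of components.

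### 4.1 Analysis

**Lemma 6.** *For $r\ge2$,*
$$\Lambda_r\le(2tr)^t\max_{0\le m\le t}n^mQ_r(m).$$

*Proof.* Repeatedly remove an item that is isolated within the current set, until the set is entangled. There are at most $2^t\,t!$ choices for the final set and the order of removal. Fix one choice. Expose the trajectories of the final set, and then those of the removed items in reverse order.

Consider a removed item and a pair of rounds $i,i+1$. Condition on the trajectories already exposed, and on all round functions except $f_i$ and $f_{i+1}$. The item's starting position determines $X_{i-1}$ and $X_i$. Its prescribed destination determines what $X_{i+1}$ and $X_{i+2}$ must be. For it to arrive and be isolated in these two rounds, each of $f_i$ and $f_{i+1}$ must take a specified value at an unexposed point. This has probability at most $1/n$.

Summing over $i$, each removed item contributes a factor of at most $r/n$. Hence
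$$P_r(x,y)\le2^t\,t!\,\max_mQ_r(m)(r/n)^{t-m}.$$
Since $1/u\le n^t$, the lemma follows. □

**Lemma 7.** *For an entangled set of $m\ge2$ items and $1\le i<r$,*
$$v_i+v_{i+1}-2\omega_i\ge\lceil2\sqrt m\rceil-2 .$$

*Proof.* No component is a single edge. So each component has $s+2$ vertices for some $s\ge1$, and it has at most
$$g(s)=\lfloor(s+2)^2/4\rfloor=\lfloor s^2/4\rfloor+s+1$$
edges. We have $g(s)+g(s')\le g(s+s')$ for $s,s'\ge1$. For $s=s'=1$, both sides equal 4. Otherwise $ss'\ge2$, and $(s+s')^2/4\ge s^2/4+s'^2/4+1$.

The values of $s$ add up to $v_i+v_{i+1}-2\omega_i$. Hence $m\le g(v_i+v_{i+1}-2\omega_i)$, which gives the claim. □

For the rest of this section, put $\alpha=\log t/\log N$. We assume that $t\ge2$, that $\alpha\le1/4$, and that $N$ is large enough for Section 3 to apply. Then $\lambda\le4/3$.

**Lemma 8.** *There is an $r_1\le2\sqrt t+O(1+\sqrt{\alpha t})$ with $\Lambda_{r_1}\le2$.*

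*Proof.* We first bound $Q_r(m)$ for $2\le m\le t$. Join two controls of round $i$ if items using them have the same control in round $i+1$. This graph has a spanning forest with $a_i=v_i-\omega_i$ edges. Each edge is specified by a pair of items and imposes one equation on $f_i$. As in Lemma 3,
$$\Pr\{a_i=a\mid f_1,\ldots,f_{i-1}\}\le(m^2/N)^a .$$

The functions $f_1,\ldots,f_{r-2}$ determine $v_{r-1}$, and the destinations determine $v_r$. The last two rounds reach the destinations with probability at most $N^{-v_{r-1}-v_r}$. For entangled trajectories, Lemma 7 gives
$$\sum_{i=1}^{r-2}a_i+v_{r-1}+v_r\ \ge\ \frac12\sum_{i=1}^{r-1}(v_i+v_{i+1}-2\omega_i)\ \ge\ (r-1)(\sqrt m-1).$$
There are at most $m^r$ values of $(a_1,\ldots,a_{r-2},v_{r-1})$. Therefore
$$Q_r(m)\le m^r(m^2/N)^{(r-1)(\sqrt m-1)} .$$

Take $r=\lceil2\sqrt t\rceil+3$, which is at most $3t$. The last exponent is then at least $2(m-1)$, so $n^mQ_r(m)\le t^{7t}N^2$. Lemma 6 gives
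$$\Lambda_r\le t^{12t}N^2=N^{2+12\alpha t}.$$
Now apply Lemma 5 with $s=\min(2t,\,2+12\alpha t)$ and $\epsilon=1$. □

We also need the rate of decay of the statistical error. The proof is a simple coupling of the kind used in [3].

**Lemma 9.** *For $r\ge1$, we have $\delta_r\le N^{-(1-3\alpha)\lfloor(r-1)/2\rfloor}$.*

*Proof.* Run one copy from $x$ and another from a uniform member of $\Omega$. Call a round *free* if the $t$ controls are distinct in each copy. In a free round, the new halves are uniform on $G^t$ in both copies, and we choose them equal. Two consecutive free rounds make the copies agree, after which we move them together.

For $i\ge2$, condition on everything before round $i-1$. Two given items then have the same control in round $i$ with probability at most $1/N$. So each of the pairs of rounds $(2,3),(4,5),\ldots$ contains a non-free round with conditional probability at most $2t^2/N\le N^{-(1-3\alpha)}$. There are $\lfloor(r-1)/2\rfloor$ such pairs. □

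Combining Lemmas 8 and 9 through (2) would add their numbers of rounds. The next theorem shows that the larger of the two is essentially enough.

**Theorem 2.** *Let $N$ be sufficiently large, let $2\le t=N^\alpha\le N^{1/4}$, and let $0<\epsilon\le1$. With $M=\max(\sqrt t,\log_N(1/\epsilon))$,*
$$2M\le r^*(t,\epsilon)\le2M+O\big(M\sqrt\alpha+M^{2/3}\big).$$

*Proof.* The lower bound is Lemma 2. Suppose first that $t\le M$. Then $r_1=O(\sqrt M)$. By Lemma 9, some $r\le2M+O(\alpha M+1)$ has $\delta_r\le\epsilon/2$, and (2) gives the result.

Now suppose that $t>M$, and put $b=\lceil M^{2/3}\rceil\le t$. By Lemmas 8 and 9, there is an $r\le2M+O(M\sqrt\alpha+M^{2/3})$ for which both
$$\Lambda_r\le2\quad\text{and}\quad\delta_r\le\epsilon N^{-3b}/4 .$$
By Lemma 3, there is an $r'=O(M/\sqrt b+1)=O(M^{2/3})$ with $N^3p_{r'}(b)\le\epsilon/4$. Split $P_{r'}(x,\cdot)=\mu+\nu$ as in (6). Using (3),
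$$\begin{aligned}|P_{r'+r}(x,y)-u|&\le\sum_w(\mu(w)+\nu(w))\,|P_r(w,y)-u|\\&\le N^{3b}u\cdot2\delta_r+N^3p_{r'}(b)\,\Lambda_ru\ \le\ \epsilon u .\end{aligned}$$
This proves the upper bound. □

## 5 Exact exponents for a fixed number of items

When $t$ and $r$ are constants, we can enumerate the patterns of equal controls. We count the trajectories with a given pattern by determining the even terms from the input and the odd terms from the output.

**Lemma 10.** *For even $r\ge2$ and $m\ge2$,*
$$Q_r(m)\le m^{mr}N^{-2-(r/2)(\lceil2\sqrt m\rceil-2)} .$$

*Proof.* Regard $X_i$ as a vector in $G^m$. Let $\Pi_i$ be the partition of the items by their controls in round $i$. Fix $\Pi_1,\ldots,\Pi_r$, which can be done in at most $m^{mr}$ ways. Both $X_i$ and $X_{i+1}-X_{i-1}$ must be constant on the classes of $\Pi_i$. Each system of trajectories with these partitions has probability $N^{-\sum_iv_i}$.

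Let $i$ be odd. Given $X_{i-1}$, two admissible choices of $X_{i+1}$ differ by a vector that is constant on the classes of both $\Pi_i$ and $\Pi_{i+1}$. There are therefore at most $N^{\omega_i}$ choices. For the same reason, given $X_{i+2}$, there are at most $N^{\omega_i}$ choices of $X_i$.

The vectors $X_0,X_1,X_r,X_{r+1}$ are prescribed. Choose $X_2,X_4,\ldots,X_{r-2}$ in this order, and then $X_{r-1},X_{r-3},\ldots,X_3$. The number of systems is at most
$$N^{2\sum_{i\text{ odd}}\omega_i-\omega_1-\omega_{r-1}}.$$
Since $\omega_1,\omega_{r-1}\ge1$, their total probability is at most
$$N^{-2-\sum_{i\text{ odd}}(v_i+v_{i+1}-2\omega_i)} .$$
Lemma 7 bounds each of the $r/2$ summands. □

It follows that, up to constant factors, no configuration is worse than a subset of a grid.

**Theorem 3.** *Fix $t\ge2$ and an even $r\ge2$. As $N\to\infty$, we have $\Lambda_r=\Theta(N^{E(r,t)})$, where*
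$$E(r,t)=\max_{1\le m\le t}\Big(2(m-1)-\frac r2\big(\lceil2\sqrt m\rceil-2\big)\Big)$$
*and the constants depend only on $r$ and $t$. In particular, for $r=2k+2\ge6$, the ratio $\Lambda_r$ is bounded if and only if*
$$t\le k^2+\lfloor(k+1)/2\rfloor .$$

*Proof.* The upper bound follows from Lemmas 6 and 10, since the term $m=1$ makes $E(r,t)\ge0$. For the lower bound, split $\lceil2\sqrt m\rceil$ into integers $a,a'$ that differ by at most one. Then $aa'\ge m$, and Lemma 1 applies.

Let $r=2k+2$, and write $s=\lceil2\sqrt m\rceil-2$. If $m\le k^2$, then $s\le2k-2$, and
$$2(m-1)\le s(s/2+2)\le(k+1)s.$$
So the term for $m$ is not positive. If $k^2<m\le k^2+k$, then $s=2k-1$, and the term is positive exactly when $m>k^2+(k+1)/2$. For $k\ge2$, the least such integer lies in this interval. □

## 6 Comparison and consequences for dyadic intervals

Figure 1 evaluates Theorem 3 for some small numbers of rounds. For every entry, the statistical error tends to zero for all fixed $t$, including those beyond the threshold shown.

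| Rounds | 4 | 6 | 8 | 10 | 12 | 16 |
|---|---|---|---|---|---|---|
| Largest $t$ with $\Lambda_r=O(1)$ | 3 | 5 | 11 | 18 | 28 | 53 |
| Order of $\Lambda_r$ with one more item | $N^2$ | $N$ | $N^2$ | $N$ | $N^2$ | $N^2$ |

**Fig. 1.** Independence up to a constant factor, as $N\to\infty$.

*What transfers from uniform permutations.* Let $F(\pi)$ be a sum of nonnegative terms, each depending on the images of at most $t$ fixed items. Its expectation is at most $\Lambda_r$ times its expectation under a uniform permutation. It is also within a factor $1\pm\epsilon_r$ of that value. Neither statement depends on the number of terms.

In particular, four rounds satisfy the pairwise collision bounds used in [1] up to a constant factor, at every dyadic level. With $O(\sqrt t)$ rounds and $t\le cN$, one also obtains the limited-independence tail bounds of [12] that rest on upper bounds for joint probabilities. For example, if $m$ items are mapped and an interval occupies a fraction $p$ of the domain, then
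$$\Pr\{\text{at least }t\text{ of the items enter the interval}\}\le2\binom mtp^t .$$
There is no additive error term.

*What fails with fewer rounds.* Let $N$ and $k\le N$ be powers of two, and identify $(L,R)$ with the integer $LN+R$. Take the $t=k^2$ items with $0\le L,R<k$. For even $r$, the proof of Lemma 1 places them all in the dyadic interval $[0,kN)$ with probability at least $N^{-rk}$. Under a uniform permutation, this probability is at most $(k/N)^{k^2}$. For $t\le N$, the tail bound above therefore already requires $\Omega(\sqrt t)$ rounds.

## 7 Conclusions

For $t\le cN$ and constant error, balanced Feistel permutations become pointwise $t$-wise independent after $\Theta(\sqrt t)$ rounds. The leading constant is 2 when $t\to\infty$ and $t=N^{o(1)}$.

We leave open the range $t>cN$, the leading constant when $t$ is a fixed power of $N$, and the exact exponent for an odd number of rounds. The first of these needs a different idea, since our switching relies on controls that no other item uses.
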